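# TESTING FOR NATURAL MONOPOLY WITHOUT ESTIMATING THE COST FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The debate over the Bell System turned on whether a multiproduct cost function is subadditive, and the empirical answer changed with the functional form. This paper assumes only that cost is bounded and nondecreasing in $q$ outputs. The outputs are either independent, with upper quantiles growing at most lognormally, or lognormal with a common size factor. Errors are normal with unknown, bounded variance. We prove that the mean distance to the nearest natural monopoly can be estimated to any fixed accuracy from $O(\log q)$ firms, and that this order is optimal. Estimating the cost function itself can require on the order of $2^{\sqrt q}$ firms. The proof shows that every natural monopoly lies, approximately, between the one-firm and two-firm costs of a technology with boundedly many outputs. We also answer a question of Blais and Bommireddi on testing subadditivity with a constant number of function evaluations. This is possible for functions known to be monotone and impossible in general. Our constants are very large functions of the accuracy.

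## 1. INTRODUCTION AND THE MODEL

Economic theory defines a natural monopoly by an inequality that involves no functional form. Vinod and Ullah (1987) used kernel derivatives to free the Bell System's scale elasticity from such forms, and read a value above unity as evidence against divestiture. With several outputs, however, scale economies are neither necessary nor sufficient for natural monopoly (Baumol, 1977). The relevant property is subadditivity:

$$C(y+y')\le C(y)+C(y')\qquad\text{for all } y,y'\in\mathbb R_+^q. \tag{1.1}$$

Evans and Heckman (1984) checked (1.1) on a fitted translog function and rejected it. Röller (1990) reached the opposite conclusion with a quadratic form. A kernel fit would avoid the choice of form, but its accuracy deteriorates rapidly with $q$, as Vinod and Ullah noted. We ask whether the fit is needed at all.

A *cost function* will mean any nondecreasing $C:\mathbb R_+^q\to[0,1]$. Let $\mathcal N$ be the set of cost functions satisfying (1.1). For a random output vector $Y$, put

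$$D(C)=\inf_{S\in\mathcal N}E|C(Y)-S(Y)|. \tag{1.2}$$

In the spirit of Varian (1985), this is the smallest average correction that reconciles the industry's costs with natural monopoly. A positive value refutes natural monopoly. A zero value shows compatibility with it, and says nothing about costs at outputs that are never produced.

We observe $n$ independent pairs $(Y_i,W_i)$ with

$$W_i=C(Y_i)+\sigma\xi_i, \tag{1.3}$$

where $\xi_i$ is standard normal and independent of $Y_i$. The function $C$, the law of $Y$ and $\sigma$ are unknown.

Our main result covers bounded $\sigma$ and two designs: independent outputs with a tail condition, and lognormal outputs with a common size factor. Over this class, $D(C)$ has a uniformly consistent estimator if and only if $\log q=o(n)$. No smoothness, convexity or sparsity of $C$ is assumed.

Earlier work does not suggest such a result. For positivity, monotonicity and convexity, Juditsky and Nemirovski (2002) found that testing in integral norms is essentially as hard as estimation. Biau (2026) estimates monotone functions of very many binary variables under a bound on total influence, which members of $\mathcal N$ need not satisfy. Blais and Bommireddi (2017) test submodularity with a constant number of evaluations by using approximations in few variables. They leave subadditivity open because such approximations fail for it. The subadditivity tests of Bhaskar and Kumar (2020), which use Hamming distance, make superpolynomially many evaluations.

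Section 2 describes the estimator and Section 3 proves its properties. Section 4 treats scale economies, tests based on function evaluations, and lower bounds.

## 2. NONPARAMETRIC COST BRACKETS

A *bracket* on $\mathbb R_+^d$ is a pair of nondecreasing functions with

$$0\le L\le U\le1,\qquad U(x+x')\le L(x)+L(x'). \tag{2.1}$$

Thus $L$ is subadditive, and $U$ is at most the cost of production by two firms that each have cost function $L$. Every function lying between $L$ and $U$ is subadditive, however complicated it is. The simplest example is $L=1/2$, $U=1$.

For a set $J$ of outputs, let

$$A_Jy=\Big(y_J,\ \sum_{j\notin J}y_j\Big).$$

This linear map keeps the outputs in $J$ and adds up the rest. Define

$$D_K(C)=\inf_{|J|\le K}\ \inf_{(L,U)}E\Big\{[L(A_JY)-C(Y)]_++[C(Y)-U(A_JY)]_+\Big\}, \tag{2.2}$$

where the inner infimum is over brackets. The integrand is the distance from $C(Y)$ to the interval between $L(A_JY)$ and $U(A_JY)$.

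The function $S=\min\{\max(C,L\circ A_J),\,U\circ A_J\}$ is nondecreasing, and it is subadditive by (2.1). Moreover, $|C-S|$ equals the integrand in (2.2). Hence, for every law of $Y$,

$$D(C)\le D_K(C). \tag{2.3}$$

Section 3 reverses this inequality up to $\varepsilon$, with $K$ independent of $q$.

### 2.1 Description of the Estimator

Fix $J$ and put $x_i=A_JY_i$. The values $l_i=L(x_i)$ and $u_i=U(x_i)$ of a bracket satisfy inequalities like those of Afriat (1972):

$$\begin{aligned}
&0\le l_i\le u_i\le1,\\
&l_i\le l_h,\quad u_i\le u_h&&\text{if }x_i\le x_h,\\
&u_i\le l_{h_1}+\dots+l_{h_r}&&\text{if }r\ge2\text{ and }x_i\le x_{h_1}+\dots+x_{h_r}.
\end{aligned} \tag{2.4}$$

Repeated indices are allowed.

Conversely, every solution of (2.4) comes from a bracket. Let $L(x)$ be the infimum of $1$ and all sums $l_{h_1}+\dots+l_{h_r}$ with $r\ge1$ and $x\le x_{h_1}+\dots+x_{h_r}$. Define $U(x)$ in the same way, but with $u_{h_1}$ in place of $l_{h_1}$ when $r=1$. These functions satisfy (2.1) and take the prescribed values.

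To estimate $\sigma\in[0,B]$, fit the empirical law of the $W_i$ by $\nu*N(0,s^2)$, where $\nu$ is a law on $[0,1]$ and $s\in[0,B]$. Let $\hat\sigma$ be the value of $s$ in a fit that minimizes Lévy distance to within $1/n$, chosen from a countable dense set. Matias (2002) studies this identification problem.

The positive parts in (2.2) are handled by polynomial approximation, as in Cai and Low (2011). Take a polynomial $\psi$ with $|\psi(t)-t_+|\le\varepsilon/8$ on $[-1,1]$, and put $\psi_s(t)=E\psi(t+\sqrt{-1}\,s\xi)$. This is a real polynomial in $(s,t)$, and

$$E\psi_\sigma(t\pm\sigma\xi)=\psi(t). \tag{2.5}$$

The bracket estimator is

$$\hat D=\min_{|J|\le K}\ \min_{(2.4)}\ \frac1n\sum_{i=1}^n\big\{\psi_{\hat\sigma}(l_i-W_i)+\psi_{\hat\sigma}(W_i-u_i)\big\}. \tag{2.6}$$

It is measurable, because (2.4) defines a compact set by countably many constraints, each imposed on a Borel event.

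## 3. PROPERTIES OF THE BRACKET ESTIMATOR

Throughout, $G$ and $G'$ are independent standard normal vectors, and $\Phi$ is the standard normal distribution function. We write $\mathbf 1_J$ for the indicator vector of $J$ and $\mathbf 1$ for the vector of ones. Probability spaces are completed, so monotone functions of independent variables are measurable. Fix $B\ge1$.

**Assumption $A_B$.** We have $0\le\sigma\le B$, and one of the following holds.

(a) $Y_j=Q_j(G_j)$ for $1\le j\le q$, where each $Q_j$ is nonnegative and nondecreasing and

$$Q_j(g+1/B)\le2Q_j(g)\qquad\text{for }g\ge B. \tag{3.1}$$

(b) $\log Y_j=m_j+s_jG_j+\tau G_0$, where $|m_j|\le B$, $\ 1/B\le s_j\le B$ and $0\le\tau\le B$.

Every nonnegative random variable has the law of some $Q(G_1)$, so (3.1) is only a condition on upper quantiles. Each lognormal, gamma or bounded law satisfies it for some $B$. Binary outputs are therefore included, while Pareto tails are excluded.

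We first collect two known facts. For nondecreasing $F:\mathbb R^N\to[0,1]$, put

$$I_j(F)=E[G_jF(G)]\ge0,\qquad I(F)=\sum_jI_j(F).$$

The number $I_j(F)$ is the derivative of $EF(G)$ with respect to the mean of $G_j$. Bessel's inequality gives $\sum_jI_j(F)^2\le1$.

**THEOREM 1.** *The following hold with constants independent of $N$ and $F$.*

*(i) For each $t>0$ there are $\beta_0(t)\in(0,1/3)$ and $c(t)>0$ with these properties. For every increasing set $H$ and every $0<\beta\le\beta_0(t)$,*

$$P(G+t\mathbf 1\in H)\le3\beta\quad\Longrightarrow\quad P(G\in H)\le\beta. \tag{3.2}$$

*Also,*

$$EF(G+t\mathbf 1)-EF(G)\ge c(t)\,E[F(G')-F(G)]_+. \tag{3.3}$$

*(ii) For $a,\varepsilon>0$ there is $\theta=\theta(a,\varepsilon)>0$ such that, if $I(F)\le a$ and $J\supseteq\{j:I_j(F)>\theta\}$, then*

$$E\big|F(G)-E[F(G)\mid G_J]\big|\le\varepsilon. \tag{3.4}$$

PROOF: (i) If $g$ is within Euclidean distance $t$ of a point of $H$, then $g+t\mathbf 1\in H$. The Gaussian isoperimetric inequality (Borell, 1975) therefore gives

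$$P(G+t\mathbf 1\in H)\ge\Phi(\Phi^{-1}(\pi)+t),\qquad\pi=P(G\in H).$$

The right side divided by $\pi$ tends to infinity as $\pi\to0$, which proves (3.2). Its excess over $\pi$, divided by $\pi(1-\pi)$, is positive and continuous on $(0,1)$, with limits $\infty$ and $1$ at the endpoints. That ratio is therefore at least some $c(t)>0$. Integrating over the level sets $H=\{F>u\}$ proves (3.3).

(ii) This is a Gaussian form of Friedgut's (1998) theorem; see Austin (2016) and Bouyrie (2017). We include the proof. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Then $0\le\partial_jP_tF\le(2t)^{-1/2}$ and $E\partial_jP_tF\le I_j(F)$. It follows that

$$\|F-P_tF\|_2^2\le\langle F,F-P_tF\rangle=\int_0^tE|\nabla P_{s/2}F|^2\,ds\le2a\sqrt t.$$

Let $t\le1$ and $r=1+e^{-t}$. The Gaussian Poincaré inequality and Nelson's (1973) inequality $\|P_{t/2}h\|_2\le\|h\|_r$ give

$$\|P_tF-E[P_tF\mid G_J]\|_2^2\le\sum_{j\notin J}\|\partial_jP_{t/2}F\|_r^2\le\frac1t\sum_{j\notin J}I_j(F)^{2/r}\le\frac at\,\theta^{2/r-1}.$$

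Choose $t$, and then $\theta$, so that both bounds are at most $\varepsilon^2/4$. Conditional expectation is the best $L^2$ approximation by functions of $G_J$, so (3.4) follows. ∎

The first lemma splits a slightly enlarged firm into two slightly reduced ones.

**LEMMA 1.** *There is $\delta=\delta(B)>0$ such that, if $Q$ satisfies (3.1), then $Q(G_1+\delta)$ is the sum of two nonnegative random variables, each stochastically no larger than $Q(G_1-\delta)$.*

PROOF: Put $b=1/B$, $g^*=B+b$ and $H=G_1+\delta$, where $\delta\le b/2$. If $H>g^*$, divide $Q(H)$ equally. Otherwise give all of it to one of the two parts, chosen by a fair coin.

By (3.1), each part is at most $Q(H')$, where $Q(-\infty)=0$ and $H'$ is defined as follows. It equals $H-b$ when $H>g^*$. Otherwise it equals $H$ or $-\infty$ with equal probability. It suffices to show that $P(H'>g)\le P(G_1-\delta>g)$ for every $g$.

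For $g\ge g^*$ the left side is $P(G_1>g+b-\delta)$, and the inequality follows from $2\delta\le b$. For $g<g^*$,

$$P(H>g)-P(H'>g)\ge\tfrac12P\{g<H\le\max(g^*,g+b)\}\ge c_B>0,$$

because the interval contains a subinterval of length $b$ inside $[g^*-b,g^*+b]$. Also $P(H>g)-P(G_1-\delta>g)\le\delta$. Take $\delta=\min(b/2,c_B)$. ∎

The second lemma compares two firms that agree in a few outputs. If the other outputs are drawn independently, and one firm's are slightly smaller in distribution, then that firm is rarely much more expensive. The proof adapts an argument from the study of intersecting families, where regularity is combined with sharp thresholds. See Dinur and Friedgut (2009), Friedgut and Regev (2018) and Lifshitz (2020).

**LEMMA 2.** *For $\varepsilon,\delta>0$ there is $K$ such that the following holds for every $q$. If $F(g_0,\dots,g_q)$ is nondecreasing with values in $[0,1]$, then some $J\ni0$ with $|J|\le K$ satisfies*

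$$E\big[F(G_J,\,G'_{J^c}-\delta\mathbf 1)-F(G)\big]_+\le\varepsilon. \tag{3.5}$$

PROOF: Put $m(J,t)=EF(G-t\mathbf 1_{J^c})$ for $t\ge0$. This is nondecreasing in $J$, and smooth and nonincreasing in $t$. Take an integer $k\ge2/(\varepsilon c(\delta/2))$ and define

$$t_i=\delta-\frac{i\delta}{2k},\qquad K_0=1,\qquad a_i=\sqrt{K_i}+\frac2\delta,\qquad K_{i+1}=K_i+\frac{a_i}{\theta(a_i,\varepsilon/4)}.$$

We prove the lemma with $K=K_k$. The numbers

$$\Psi_i=\max\{m(J,t_i):0\in J,\ |J|\le K_i\},\qquad 0\le i\le k,$$

are nondecreasing and lie in $[0,1]$. Choose $i<k$ with $\Psi_{i+1}-\Psi_i\le1/k$, and let $J$ attain $\Psi_i$. Whenever $J'\supseteq J$, $|J'|\le K_{i+1}$ and $t\in[t_{i+1},t_i]$, we have

$$\Psi_i\le m(J,t)\le m(J',t)\le\Psi_i+1/k. \tag{3.6}$$

By the mean value theorem, some $t$ in this interval has $-\partial_tm(J,t)\le2/\delta$. Fix it and put $H(g)=F(g-t\mathbf 1_{J^c})$. Then $\sum_{j\notin J}I_j(H)\le2/\delta$, while Bessel's inequality gives $\sum_{j\in J}I_j(H)\le\sqrt{K_i}$. Thus $I(H)\le a_i$.

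By Theorem 1(ii), there is $J'\supseteq J$ with $|J'|\le K_{i+1}$ such that $h=E[H\mid G_{J'}]$ satisfies $E|H-h|\le\varepsilon/4$. The function $h$ is nondecreasing, and (3.6) gives

$$Eh(G+t\mathbf 1_{J'\setminus J})-Eh(G)=m(J',t)-m(J,t)\le1/k.$$

Apply (3.3) conditionally on $G_J$, using $t\ge\delta/2$. This yields

$$E[h(G_J,G'_{J^c})-h(G)]_+\le\varepsilon/2.$$

Replacing $h$ by $H$ in both places adds at most $\varepsilon/2$. Finally,

$$F(G_J,G'_{J^c}-\delta\mathbf 1)\le H(G_J,G'_{J^c}),\qquad H(G)\le F(G),$$

which proves (3.5). ∎

We can now describe the empirical content of natural monopoly.

**THEOREM 2.** *For every $\varepsilon>0$ there is $K=K(\varepsilon,B)$ such that, for every $q$, every design satisfying $A_B$ and every cost function $C$,*

$$D(C)\le D_K(C)\le D(C)+\varepsilon. \tag{3.7}$$

PROOF: Distance to an interval is 1-Lipschitz, so $D_K(C)\le E|C-S|+D_K(S)$. In view of (2.3), it suffices to prove $D_K(S)\le\varepsilon$ for every $S\in\mathcal N$.

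Both designs have the form $Y_j=Q_j(G_j+\tau_jG_0)$. In (a), set $\tau=\tau_j=0$. In (b), $Q_j(g)=\exp(m_j+s_jg)$ and $\tau_j=\tau/s_j\le B\tau$. In both, (3.1) holds with $2B$ in place of $B$.

Take $\delta=\delta(2B)$ from Lemma 1, and put $\beta=\min\{\varepsilon/5,\beta_0(2\delta)\}$. Choose $\tau_0>0$ with $P(B\tau_0|G_0|>\delta/2)\le\beta$. Write $S(Y)=F(G)$, where $F$ is nondecreasing.

*Case 1: $\tau\le\tau_0$.* Apply Lemma 2 to $F$ with accuracy $\beta^2$ and shift $\delta/2$. Call the resulting set $J$, and ignore its element $0$ when it indexes outputs. Put

$$Z^\pm=\big(Q_j(G'_j\pm\delta)\big)_{j\notin J}.$$

For a vector $x$ of the outputs in $J$, define

$$\begin{aligned}
L(x)&=\min\{u:P(S(x,Z^-)>u)\le\beta\},\\
U(x)&=\min\Big\{1,\ \inf_{0\le x'\le x}[L(x')+L(x-x')]\Big\}.
\end{aligned} \tag{3.8}$$

Both functions are nondecreasing with values in $[0,1]$, and $U(x+x')\le L(x)+L(x')$.

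We first show that $L\le U$ everywhere. Applying Lemma 1 independently to each coordinate gives $Z^+=Z'+Z''$, where each summand is stochastically no larger than $Z^-$. Subadditivity gives

$$S(x+x',Z^+)\le S(x,Z')+S(x',Z'').$$

By the definition of $L$ and a union bound,

$$P\{S(x+x',Z^+)>L(x)+L(x')\}\le2\beta. \tag{3.9}$$

Now apply (3.2) with $t=2\delta$. When $Z^+$ is replaced by $Z^-$, the probability in (3.9) is at most $\beta$. Therefore $L(x+x')\le L(x)+L(x')$. Hence $L\le U$, and $(L,U)$ is a bracket that ignores the last coordinate of $A_Jy$.

Next let $\mathcal E=\{B\tau|G_0|\le\delta/2\}$, so that $P(\mathcal E^c)\le\beta$. On $\mathcal E$ we have $Z_j^-\le Q_j(G'_j-\delta/2+\tau_jG_0)$ for $j\notin J$, and so

$$S(Y_J,Z^-)\le F\big(G_J,\,G'_{J^c}-\tfrac\delta2\mathbf 1\big).$$

By (3.8), conditionally on $G$ the left side is at least $L(Y_J)$ with probability at least $\beta$. Lemma 2 therefore gives

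$$\beta\,E\{1_{\mathcal E}[L(Y_J)-S(Y)]_+\}\le\beta^2.$$

Thus $E[L(Y_J)-S(Y)]_+\le2\beta$.

For the upper side, apply (3.9) along a sequence of splits whose values decrease to the infimum in (3.8). This gives $P\{S(x,Z^+)>U(x)\}\le2\beta$ for every $x$. On $\mathcal E$, the outputs outside $J$ are bounded by $(Q_j(G_j+\delta))_{j\notin J}$. That vector has the law of $Z^+$ and is independent of $Y_J$. Hence $E[S(Y)-U(Y_J)]_+\le3\beta$. The two errors total at most $5\beta\le\varepsilon$.

*Case 2: design (b) with $\tau>\tau_0$.* Raising $g_0$ by $t$ has the same effect on $F$ as raising every other $g_j$ by $t\tau_j$. Therefore

$$1\ge I_0(F)=\sum_{j\ge1}\tau_jI_j(F),\qquad I(F)\le1+B/\tau_0.$$

Theorem 1(ii) supplies $J\ni0$, of size at most $K'=K'(\varepsilon,B)$, with error at most $\varepsilon/2$ in (3.4).

Write $Y=RZ$ with $R=e^{\tau G_0}$, and put $f(x,r)=ES(x,rZ_{J^c})$. Then $f$ is nondecreasing and subadditive in $(x,r)$, and $E[F\mid G_J]=f(Y_J,R)$. Suppose $q>K'$, and set

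$$\mu=\sum_{j\notin J}EZ_j,\qquad T=\mu^{-1}\sum_{j\notin J}Z_j,\qquad L(x,v)=U(x,v)=f(x,v/\mu).$$

This is a bracket, and $L(A_JY)=f(Y_J,RT)$. The variable $T$ is independent of $(Y_J,R)$. It has mean one and variance at most $e^{4B+2B^2}/(q-K')$.

Multiplying $R$ by $t$ while holding $Y_J$ fixed translates $G_J$ by a vector of length at most $|\log t|(\tau_0^{-1}+B\sqrt{K'})$. This length bounds the total variation distance between the two laws. For fixed $t$, the difference $f(Y_J,Rt)-f(Y_J,R)$ has constant sign. Hence

$$E|f(Y_J,RT)-f(Y_J,R)|\le E\min\big\{1,\ |\log T|(\tau_0^{-1}+B\sqrt{K'})\big\}.$$

This is at most $\varepsilon/2$ once $q\ge q_0(\varepsilon,B)$. For $q<q_0$, put every output in $J$ and take $L=U=S$. ∎

**THEOREM 3.** *For every $\varepsilon>0$ there is $A=A(\varepsilon,B)$ with the following property. Let $\hat D$ be the estimator (2.6) with $K=K(\varepsilon/4,B)$. If $q\ge2$ and $n\ge A\log q$, then for every cost function and every model satisfying $A_B$,*

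$$P\{|\hat D-D(C)|>\varepsilon\}\le\varepsilon. \tag{3.10}$$

*Rejecting when $\hat D>\varepsilon$ therefore tests natural monopoly with size at most $\varepsilon$, and with power at least $1-\varepsilon$ against $D(C)>2\varepsilon$.*

PROOF: By Section 2.1, (2.6) is a minimum over all brackets. Replace $\hat\sigma$ by $\sigma$ and sample means by expectations. By (2.5), the resulting infimum is within $\varepsilon/4$ of $D_K(C)$, and so within $\varepsilon/2$ of $D(C)$. It remains to control the two replacements.

Let $M(\xi)$ be a polynomial in $|\xi|$ that bounds $|\psi_s(t)|$, $|\partial_s\psi_s(t)|$ and $|\partial_t\psi_s(t)|$ for $0\le s\le B$ and $|t|\le1+B|\xi|$. Replacing $\hat\sigma$ changes the criterion by at most

$$2|\hat\sigma-\sigma|\,n^{-1}\sum_iM(\xi_i).$$

The map $(\nu,s)\mapsto\nu*N(0,s^2)$ is continuous on a compact metric space. It is injective, because two representations with different values of $s$ would give a law on $[0,1]$ a nondegenerate normal factor. Its inverse is therefore uniformly continuous. Empirical distribution functions converge in probability uniformly over all laws. Thus $\hat\sigma-\sigma\to0$ in probability as $n\to\infty$, uniformly over the model and over $q$.

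For the other replacement, consider the functions $\psi_\sigma(\pm(V(A_JY)-W))$, where $|J|\le K$ and $V$ is nondecreasing with values in $[0,1]$. Write $Y=RZ$, with $R=1$ in design (a). Then $V(A_JY)$ is a nondecreasing function of at most $d=K+2$ independent variables, namely $R$, the coordinates of $Z_J$, and $\sum_{j\notin J}Z_j$.

Represent these variables as quantile transforms of independent uniforms, and divide $(0,1)^d$ into $m^d$ equal cubes. Along each diagonal chain of cubes, the oscillations of $V$ sum to at most one. There are at most $dm^{d-1}$ such chains. Rounding to multiples of $1/m$ gives step functions with

$$V^-\le V\le V^+,\qquad E(V^+-V^-)\le(d+2)/m.$$

Counting all choices of $J$, at most $N=(q+1)^K(m+1)^{2m^d}$ pairs occur.

Replacing $V$ by $V^-$ changes our functions by at most $M(\xi)(V^+-V^-)$. Symmetrization and the maximal inequality for finitely many Rademacher sums now bound the expected uniform deviation of sample means by

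$$\frac{2(d+2)}m\,EM+c_0\Big(\frac{EM^2\,\log(2N)}n\Big)^{1/2},$$

where $c_0$ is an absolute constant. Choose $m$ large and then $A$ large. By Markov's inequality, the two replacements together contribute at most $\varepsilon/2$, with probability at least $1-\varepsilon$. ∎

**REMARK 1.** Letting $\varepsilon$ decrease slowly gives a uniformly consistent estimator whenever $\log q=o(n)$. Theorem 6(i) below shows that this condition is necessary.

**REMARK 2.** Theorems 2 and 3 remain true if the law of $Y$ has density at most $B$ relative to a design satisfying $A_B$. The expected bracket error for $S\in\mathcal N$ and the quantity $E(V^+-V^-)$ are then multiplied by at most $B$. This allows some selection and truncation of the sample.

**REMARK 3.** The recursion in Lemma 2 makes our $K$ a tower of exponentials whose height grows like $\varepsilon^{-2}$. The results determine the dependence on $q$. They do not give practical sample sizes.

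## 4. EXAMPLES

### 4.1 Scale Economies with Many Small Outputs

Despite Baumol's counterexamples, the inference from scale economies has an approximate justification when no single output is important. Let $e_j=\partial\log C/\partial\log y_j$. A scale elasticity of at least one means $\sum_je_j\le1$.

**THEOREM 4.** *For $\varepsilon>0$ there is $\eta=\eta(\varepsilon,B)>0$ such that the following holds under design (b), for every $q$. Let the cost function $C$ be positive and continuously differentiable on the open orthant. If $\sum_je_j\le1$ there and $\max_jEe_j(Y)\le\eta$, then $D(C)\le\varepsilon$.*

PROOF: Write $C(Y)=F(G)$. Integration by parts gives

$$I_j(F)\le B\eta\ \ (j\ge1),\qquad I_0(F)\le B\min(1,q\eta),\qquad I(F)\le2B.$$

For small $\eta$, Theorem 1(ii) applies with $J=\{0\}$. It gives $E|C(Y)-f(R)|\le\varepsilon/2$, where $f(r)=EC(rZ)$.

Since $0\le rf'(r)\le f(r)\le1$, the ratio $f(r)/r$ is nonincreasing. With $f(0)=0$, the function $f$ is therefore subadditive. In the notation of Case 2, $S(y)=f(\sum_jy_j/\mu)$ belongs to $\mathcal N$, and

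$$|S(Y)-f(R)|\le\min(1,|\log T|).$$

This proves the claim for $q\ge q_0(\varepsilon,B)$. For $q<q_0$, decrease $\eta$ until Theorem 1(ii) applies with $J$ empty. Then $C$ is within $\varepsilon$ of a constant, which belongs to $\mathcal N$. ∎

### 4.2 Random Break-ups of a Menu of Services

Suppose now that $C$ can be evaluated exactly at chosen points, as in an engineering cost model. Let $Y$ be uniform on $\{0,1\}^q$. Functions on this cube are extended to $\mathbb R_+^q$ through the support of their argument.

Assign each service in $Y$ to one of two firms by a fair coin, so that $Y=Y'+Y''$. Put

$$v(C)=P\{C(Y)>C(Y')+C(Y'')\}.$$

Sampling this event is a randomized version of the Evans–Heckman check.

**THEOREM 5.** *(i) For every $\varepsilon>0$ there is $v_0>0$, independent of $q$, such that every nondecreasing $C:\{0,1\}^q\to[0,1]$ with $v(C)\le v_0$ has $D(C)\le\varepsilon$. Thus a check of $\lceil2/v_0\rceil$ random break-ups never rejects a natural monopoly. It rejects a nondecreasing $C$ having $D(C)>\varepsilon$ with probability at least $2/3$.*

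*(ii) There is $\varepsilon_0>0$ for which the following holds when monotonicity is not assumed. Consider the property $C(a\vee b)\le C(a)+C(b)$ for all $a,b$. Distinguishing it from mean distance at least $\varepsilon_0$ from it, with error probabilities at most $1/3$, requires $\Omega(q^{1/3}/\log^2q)$ evaluations. This is so even if they are chosen adaptively.*

PROOF: (i) Write $Y_j=1\{G_j>0\}$. Put $\delta=\Phi^{-1}(3/4)$ and $\beta=\min\{\varepsilon/4,\beta_0(\delta)\}$. Apply Lemma 2 to $C(Y)$ with accuracy $\beta^2$ and shift $\delta$, obtaining $J$ and $K$. Set $v_0=\beta4^{-K}$.

The variables $Z_j^-=1\{G'_j>\delta\}$, $j\notin J$, have the same joint law as $Y'_{J^c}$ and as $Y''_{J^c}$. Define $L$ and $U$ on binary vectors by (3.8), with $C$ in place of $S$.

For disjoint $x,x'$, the event $(Y'_J,Y''_J)=(x,x')$ has probability at least $4^{-K}$. It is independent of the other coordinates. Conditioning on it gives

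$$P\{C(x+x',Y_{J^c})>L(x)+L(x')\}\le4^Kv(C)+2\beta\le3\beta.$$

By (3.2), $L(x+x')\le L(x)+L(x')$ for disjoint $x,x'$, so $L\le U$. Monotonicity of $L$ then shows that the extension of $(L,U)$ through supports is a bracket.

As in Case 1, but with no exceptional event, $E[L-C]_+\le\beta$ and $E[C-U]_+\le3\beta$. Now use (2.3).

(ii) Chen, Waingarten and Xie (2017) proved the stated lower bound for distinguishing monotone Boolean functions from those $\varepsilon_1$-far from monotone, for an absolute $\varepsilon_1>0$. We reduce from that problem through union-closed families, whose nonadaptive testing was studied by Chen et al. (2024).

Given a Boolean function $g$ of $q-2$ variables, put

$$C(x,0,0)=1,\qquad C(x,0,1)=0,\qquad C(x,1,0)=C(x,1,1)=1-g(x).$$

If $g$ is nondecreasing, the zero set of $C$ is closed under $\vee$. Hence $C$ has the property.

If $g$ is $\varepsilon_1$-far from monotone, take a maximal collection of disjoint pairs $x\le y$ with $g(x)=1$ and $g(y)=0$. The restriction of $g$ to the remaining points extends to a monotone function. There are therefore at least $\varepsilon_12^{q-3}$ pairs.

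The corresponding triples $(x,1,0)$, $(y,0,1)$, $(y,1,1)$ are disjoint and have costs $0,0,1$. The third point is the join of the first two. Any function with the property thus differs from $C$ by a total of at least one on each triple. The mean distance is at least $\varepsilon_1/8$. ∎

### 4.3 Examples Giving Lower Bounds

We return to random sampling, and take $\sigma=0$.

**THEOREM 6.** *There is an absolute $c>0$ for which the following hold as $q\to\infty$. In (i) and (ii), $Y$ is uniform on $\{0,1\}^q$, so $A_B$ holds.*

*(i) Fix an integer $k\ge0$. If $n\le2^{k-1}\log q$, every test of $D=0$ against $D\ge2^{-k-3}$ has worst-case error probabilities summing to at least $1-o(1)$.*

*(ii) If $n\le2^{\lfloor\sqrt q\rfloor-1}$, every estimator $\hat C$ has $\sup_{C\in\mathcal N}E|\hat C(Y)-C(Y)|\ge c$, where $Y$ is a new draw.*

*(iii) If the law of $Y$ is unrestricted and $n\le e^{cq}$, the conclusion of (i) holds for $D=0$ against $D\ge1/27$.*

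PROOF: (i) Reserve the first $k$ outputs and form $N=\lfloor(q-k)/3\rfloor$ disjoint triples from the others. Choose a triple at random and let $C=\max(y_1,\dots,y_k,f)$. Under the null, $f$ is the first coordinate of the triple, so $C\in\mathcal N$. Under the alternative, $f$ is the majority of the triple. The patterns $100$, $010$ and $110$, with the reserved outputs zero, then show that $D\ge2^{-k-3}$.

Let $\nu$ count the observations whose reserved outputs all vanish. Compare either mixture with the law under which those $\nu$ costs are independent fair bits. Given the reserved outputs, the $N$ likelihood ratios are independent, with mean one and variance $2^\nu-1$. Since

$$E2^\nu=(1+2^{-k})^n\le\sqrt q,$$

the two mixtures are within total variation distance $(\sqrt q/N)^{1/2}\to0$ of each other.

(ii) We use Talagrand's (1996) construction. Put $w=\lfloor\sqrt q\rfloor$, and draw $2^w$ independent uniformly random $w$-subsets $T_h$ of the outputs. Suppose the support of $y$ has size within $\sqrt q$ of $q/2$. For large $q$, it contains a given $T_h$ with probability between $e^{-5}2^{-w}$ and $e^22^{-w}$. We can therefore fix the subsets so that the support of $Y$ contains exactly one of them with probability at least an absolute $c'>0$.

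Set $C=1/2$ if the support contains no $T_h$, and $C=1$ if it contains at least two. If it contains only $T_h$, set $C=(1+\omega_h)/2$, where the $\omega_h$ are independent fair bits. Every such function is nondecreasing with values in $[1/2,1]$, and so belongs to $\mathcal N$.

Each $\omega_h$ is unobserved with probability at least $1-n2^{-w}\ge1/2$. In that event the expected error on its cell is at least $1/4$. The risk is therefore at least $c'/8$.

(iii) There are exponentially many vectors $w_1,\dots,w_N\in\{0,1\}^{\lfloor q/2\rfloor}$ such that none is dominated by the sum of two others (Erdős, Frankl and Füredi, 1982). Let $Y$ be uniform on the points $(w_h,0)$, $(0,w_h)$ and $(w_h,w_h)$.

Assign costs independently to these triples, with equal probabilities for the two options:

- Under the null, use $(\frac13,\frac23,1)$ or $(\frac23,\frac13,1)$.
- Under the alternative, use $(\frac13,\frac13,1)$ or $(\frac23,\frac23,1)$.

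Under the null, let $C(y)$ be the smaller of $1$ and the least total cost of a nonempty list of design points whose sum dominates $y$. This function belongs to $\mathcal N$. It takes the assigned values, because lists of three or more points cost at least one, and the choice of the $w_h$ rules out cheaper short lists.

Under the alternative, use lists of one point to obtain a nondecreasing extension. With probability tending to one, at least a third of the triples have costs $(\frac13,\frac13,1)$, and then $D\ge1/27$.

The two data laws agree unless some triple is sampled twice. That event has probability at most $n^2/N$, which tends to zero for small $c$. ∎

## 5. FINAL REMARKS

Studies of natural monopoly have usually estimated a cost function first and then examined its shape. Under Assumption $A_B$, the first step can be far harder than the question it serves. Natural monopoly can be tested at fixed accuracy from a number of firms logarithmic in the number of products, even when estimating costs requires a number exponential in its square root.

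Theorem 6(iii) shows that some restriction on the distribution of outputs is necessary. We have not identified the weakest one, and heavy tails, several common factors and time series are outside our results. The main quantitative question left open is how far the dependence on accuracy in Remark 3 can be reduced.
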